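# Fitting Implicit Curves to Noisy Data Without Raising the Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study curve fitting in the form in which it arises in vision. We are given points in the plane, each within Euclidean distance $\delta$ of an unknown real algebraic curve $P(x,y)=0$ of degree $d$. We want a curve of the same degree that passes close to them.

We give a randomized polynomial time algorithm whose output has degree at most $d$ and passes within distance
$$O\big(\delta\,\epsilon^{-1}(\log 2d\cdot\log(2/\epsilon))^{5/2}\big)$$
of all but an $\epsilon$ fraction of the points. The curve may be singular, and the points may be placed adversarially. The algorithm works for every translation-invariant linear family of polynomials in $\mathbb R^n$, at the cost of a factor $\tilde O(n)$ in the distance.

In the plane we also handle outliers, with the same distance guarantee. A small constant fraction of adversarial outliers raises the degree only by a factor close to 1. If the outliers are diffuse random clutter of bounded density, they may form any fixed majority of the data, and we still find a curve of degree at most $d$ provided $\delta$ is below a suitable constant times $d^{-3}$.

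## 1 Introduction

Outlines in an image are seldom graphs of functions, and measurement errors affect both coordinates of a point. The natural object to fit is therefore the real zero set $Z(P)$ of a nonzero polynomial $P$, and the natural error is the Euclidean distance to that set.

**Definition 1** *(Basic Problem for implicit curves) We are given points $z_1,\dots,z_m$, a degree bound $d$ and a noise parameter $\delta>0$. Some nonzero $P$ of degree at most $d$ satisfies $\mathrm{dist}(z_k,Z(P))\le\delta$ for all $k$. We have to find a nonzero $Q$ of degree at most $d$ such that $Z(Q)$ is close to almost all the points.*

Arora and Khot [3] asked whether the exponential search of the Hough transform is inherent in finding algebraic curves in noisy data. In the absence of noise, Sudan's algorithm [19] avoids such a search. They treated graphs $y=p(x)$ with vertical noise, and remarked on curves $y^c=g(x)$. For graphs, the outlier-free problem is a linear program. Later work [10, 12, 4] added randomly placed outliers, up to any fraction below one half.

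For implicit curves, even the outlier-free problem is not convex. Guaranteed methods for shape fitting, such as [1], take time exponential in the number of parameters, which here is $\Theta(d^2)$. Practical methods follow Sampson [17] and Taubin [20] and replace the distance by $|P(z)|/|\nabla P(z)|$; see [16] for an analysis of this proxy. It can be very misleading. For $P=x^d$ it is too small by a factor $d$, and it can be tiny when $P$ has no real zero at all. Statistical estimators [21, 8, 18] are consistent when the noise is independent and comes from a known family. The survey of methods in [6] leaves the analysis of noise aside. We know of no published polynomial time algorithm for Definition 1 with a worst-case guarantee when $d$ is part of the input.

Our main result applies to the following families.

**Definition 2** *A* model *is a linear space $V$ of real polynomials in $n$ variables that is closed under partial differentiation, or equivalently under translation. It is specified by a rational basis, written out in monomials.*

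Examples are all polynomials of degree at most $d$, the span of $1,x,y,x^2+y^2$ (circles), the polynomials $ay-p(x)$ with $\deg p\le d$, and the polynomials $q(x)y-p(x)$ with bounded degrees (rational functions). Throughout, $0<\epsilon<1$ and
$$R=\frac{n}{\epsilon}\,\big(\log 2d\cdot\log(2n/\epsilon)\big)^{5/2}\,\delta .$$

**Theorem 1**
*There is a randomized polynomial time algorithm with the following guarantee. Let $V$ be a model of maximum degree $d$, and suppose that $z_1,\dots,z_m\in\mathbb Q^n$ all lie within $\delta$ of $Z(P)$ for some nonzero $P\in V$. Given $V,\delta,\epsilon$ and the points, the algorithm outputs with probability at least $0.99$ a nonzero $Q\in V$ such that*
$$\mathrm{dist}(z_k,Z(Q))=O(R)\qquad\text{for all but }\epsilon m\text{ indices }k.$$

The logarithmic dependence on $d$ matters. Every point of $[-1,1]^2$ is within $1/d$ of a fixed union of $d$ parallel lines. So a guarantee that lost a factor $d$ would say nothing for $\delta\ge 1/d^2$. For fixed $\epsilon$, Theorem 1 is informative until $\delta$ is within polylogarithmic factors of $1/d$.

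The next two theorems concern the plane and allow outliers. The algorithms receive the parameters and independent samples from a distribution on rational points, for instance the uniform distribution on a given data set. Running times are also polynomial in the bit length of the samples and parameters.

**Theorem 2**
*There is a constant $c>0$ such that the following holds for $0\le\gamma\le1$. Suppose that all but $c\gamma^2\epsilon/\log(2/\epsilon)$ of the mass of a distribution $\mu$ on the plane lies within $\delta$ of a curve of degree at most $d$. From $O(d^2\epsilon^{-1}\log(2/\epsilon))$ samples, in time $\mathrm{poly}(d,1/\epsilon)$ and with probability at least $0.9$, we can find a curve of degree at most $(1+\gamma)d$ that passes within $O(R)$ of all but $\epsilon$ of the mass of $\mu$.*

The tolerated fraction of outliers does not depend on $d$, and they may lie anywhere. For a majority of outliers we need an assumption.

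**Definition 3** *(Clutter model) The data comes from $\mu=\rho\,\mu_{\rm in}+(1-\rho)\,\mu_{\rm cl}$, where $\rho>0$. Here $\mu_{\rm in}$ is any distribution supported within $\delta$ of a curve of degree at most $d$. The clutter $\mu_{\rm cl}$ is supported in $[-1,1]^2$ and gives mass at most $\kappa\delta^2$ to every disc of radius $\delta$, where $\kappa\ge1$.*

**Theorem 3**
*There is a constant $c'>0$ such that the following holds in the clutter model whenever $0<\gamma\le 1$ and $\kappa d\delta\le c'\gamma^2(\rho\epsilon)^3$. In time $\mathrm{poly}(d,1/\rho,1/\epsilon)$ and with probability at least $0.8$, we can find a curve of degree at most $(1+\gamma)d$ that passes within $O(R)$ of all but $\epsilon$ of the mass of $\mu_{\rm in}$. In particular, the degree is at most $d$ if $\kappa d^3\delta\le c'(\rho\epsilon)^3/4$.*

All three theorems produce one curve, rather than a list. Arora and Khot proposed this goal after showing that the list of all solutions can be exponentially long. The guarantees bound the distance from the data to the output curve, which may have further branches where there is no data. We do not handle a majority of adversarial outliers.

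### 1.1 The techniques used

We need a condition that forces a real zero near a given point and can be imposed by convex programming. We obtain it by looking at complex arguments. The Gaussian blur of a positive function can grow only slowly in imaginary directions. Hence, if a polynomial $F$ grows quickly in an imaginary direction at $z$, then its *deblurred* version must change sign. A bound on the higher derivatives of $F$ keeps this sign change near $z$. The resulting test compares two positive semidefinite quadratic forms in $F$, so it has a semidefinite relaxation.

The unknown polynomial $P$ need not pass the test. The main step is to show that one fixed mixture of its *imaginary translates* satisfies the relaxation at every data point at once. We give the translates exponentially decaying weights. For such weights, differentiation on polynomials of degree $d$ has norm only $O(\log d)$, and this is the source of our bound. Translation and deblurring preserve the model, so the degree never increases.

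Several ingredients have precedents. The weighted derivative bound is an inequality of the type proved by Nevai and Totik [15]. The role of the logarithm was suggested to us by Kahan's inequality for matrices with real spectrum [11]. That the backward heat flow pulls zeros towards the real axis is classical [7], and Gaussian deconvolution is used for a different purpose, bias correction, in [21, 8]. Gaussian rounding of homogeneous quadratic constraints appears in [14]. For outliers we use the error locator idea of Welch and Berlekamp [23] and a random interpolation argument of Agarwal, Matoušek and Sharir [2].

## 2 Basic definitions

A *curve of degree at most $d$* is a set $Z(P)\subseteq\mathbb R^2$ with $P\ne0$ and $\deg P\le d$. We assume $d\ge1$. Constants denoted by $C,c$ or hidden in $O(\cdot)$ are absolute. We write $i=\sqrt{-1}$, and $e_1,\dots,e_n$ for the coordinate vectors. For a multi-index $\alpha$, the symbols $\partial^\alpha$, $\alpha!$ and $|\alpha|$ have their usual meanings.

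For $b\ge1$ let $w(s)=e^{-b|s|}$ and $\|\phi\|_w^2=\int_{\mathbb R}|\phi|^2w$. We include a proof of the form of the weighted Markov inequality that we need.

**Lemma 4**
*There is a constant $C_0\ge 1$ such that for $L\ge C_0\,b\ln 2d$, every complex polynomial $\phi$ of degree at most $d$ and every $k\ge0$,*
$$\|\phi^{(k)}\|_w^2\le L^{2k}\|\phi\|_w^2,\qquad |\phi^{(k)}(0)|^2\le L^{2k+1}\|\phi\|_w^2 .$$

PROOF: We first show that $\|\phi'\|_w\le O(b\ln 2d)\|\phi\|_w$. By rescaling $s$ we may take $b=\pi/2$. Put
$$h(\xi)=i\xi\,(1-\tanh^{2d}\xi).$$
This function is holomorphic for $|\mathrm{Im}\,\xi|<\pi/2$ and decays exponentially in every closed substrip. So $h(\xi)=\int \psi(s)e^{-i\xi s}ds$ for a kernel with $\psi(s)=O_{a,d}(e^{-a|s|})$ for every $a<\pi/2$.

Differentiate the identity $\psi*e^{i\xi\,\cdot}=h(\xi)e^{i\xi\,\cdot}$ up to $d$ times at $\xi=0$. Since $h(\xi)=i\xi+O(\xi^{2d+1})$, we get $\psi*\phi=\phi'$.

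For $|\mathrm{Im}\,\xi|\le\pi/4$ we have $|\tanh\xi|\le1$, and therefore
$$|1-\tanh^{2d}\xi|\le\min\{2,\ d\,|\cosh\xi|^{-2}\}\le\min\{2,\ 4d\,e^{-2|\mathrm{Re}\,\xi|}\}.$$
Thus $|h|\le H=O(\ln 2d)$ on this strip. By Plancherel's theorem on the two boundary lines, convolution with $\psi$ has norm at most $H$ on $L^2(e^{-\pi s/2})$ and on $L^2(e^{\pi s/2})$. Both weights dominate $w$, and each equals $w$ on a half-line. Splitting $\phi$ into its restrictions to the two half-lines gives $\|\phi'\|_w\le 2H\|\phi\|_w$.

Now let $b$ be general. Then
$$|\phi(0)|^2=-\int_0^\infty(|\phi|^2w)'\le 2\|\phi\|_w\|\phi'\|_w+b\|\phi\|_w^2\le O(b\ln 2d)\|\phi\|_w^2 .$$
Both assertions follow by iterating the derivative bound. □

**Lemma 5**
*Let $A,B$ be positive semidefinite quadratic forms in a centered Gaussian vector. If $0<\mathbb EA\le\vartheta\,\mathbb EB$ and $\vartheta\le1/2$, then $\Pr[B\le A]\le3\sqrt\vartheta$.*

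PROOF: Diagonalize $B-A=\sum_j\lambda_jg_j^2$, with the $g_j$ independent standard normal. Write this as $X_+-X_-$ according to the signs of the $\lambda_j$. The variables $X_+$ and $X_-$ are independent. Since $B$ is positive semidefinite, $\mathbb EX_-\le\mathbb EA$. Also $\Lambda:=\mathbb EX_+\ge\mathbb EB-\mathbb EA\ge\mathbb EB/2$. For $x>0$,
$$\Pr[X_+\le x]\le e^{1/2}\,\mathbb E\,e^{-X_+/2x}=e^{1/2}\prod_{\lambda_j>0}(1+\lambda_j/x)^{-1/2}\le\sqrt{ex/\Lambda}.$$
Substitute $x=X_-$ and apply Jensen's inequality. The probability is at most $\sqrt{2e\vartheta}$. □

We also use the following standard sampling bound [13].

**Fact 6**
*Let a family of sets have VC dimension at most $v$, where $v\ge1$, and let $0<\beta<1$. Draw at least $C(v/\beta)\log(2/\beta)$ independent samples from $\mu$. With probability at least $0.99$, every set in the family of measure at most $\beta$ has sample frequency at most $2\beta$, and every set of measure at least $\beta$ has sample frequency at least $\beta/2$.*

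## 3 The basic problem

In this section we prove Theorem 1. Set
$$\theta=\frac{\epsilon^2}{10^6n},\qquad b=2\ln(1/\theta).$$
Let $L\ge2$ be an integer with $L\ge C_0b\ln2d$ and $L=O(b\ln 2d)$. Let $\tau=8^{-nL^2}$, and let $\sigma$ be a rational number with
$$3\le\frac{\sigma}{\delta\sqrt{L^3/\theta}}\le4 .$$
Note that $4\sqrt n\,L\sigma=O(nL^{5/2}\delta/\epsilon)=O(R)$.

For $z\in\mathbb R^n$ we define three quadratic forms on $V$:
$$\Phi_z(F)=\sum_\alpha\frac{\sigma^{2|\alpha|}}{\alpha!}\big(\partial^\alpha F(z)\big)^2,\qquad A_z(F)=F(z)^2+\tau\,\Phi_z(F),$$
$$B_z(F)=\sum_{j=1}^n\int_{-1}^1|F(z+i\sigma te_j)|^2\,dt .$$
The form $A_z$ is positive definite, and $B_z$ is positive semidefinite.

### 3.1 A certificate for a real zero

Let $\Delta$ be the Laplacian. The *deblurred version* of $F$ is
$$Q=e^{-\sigma^2\Delta/2}F=\sum_{k\ge0}\frac{(-\sigma^2\Delta/2)^kF}{k!}.$$
The sum is finite, and $F\mapsto Q$ is an invertible linear map on $V$. We say that $F$ *certifies* $z$ if
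$$B_z(F)>12n\,A_z(F).\tag{1}$$

**Lemma 7**
*If $F$ certifies $z$, then $Q\neq0$ and $Q$ has a real zero within distance $4\sqrt n\,L\sigma$ of $z$.*

PROOF: Clearly $F\ne0$, so $Q\ne0$. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and put $q(g)=Q(z+\sigma g)$. Since $F=e^{\sigma^2\Delta/2}Q$, for real $u$ we have
$$F(z+\sigma u)=\mathbb E\,q(g+u)=\mathbb E\big[q(g)\,e^{g\cdot u-u\cdot u/2}\big].\tag{2}$$
The two ends of (2) are entire functions of $u$, so they agree for complex $u$ too. We draw two consequences.

First, taking $u=ite_j$ with $|t|\le 1$ gives $|F(z+i\sigma te_j)|\le e^{1/2}\,\mathbb E|q|$. Hence
$$B_z(F)\le2en\,(\mathbb E|q|)^2 .$$
Second, the exponential in (2) is the generating function of the Hermite polynomials $He_\alpha$. So $\sigma^{|\alpha|}\partial^\alpha F(z)=\mathbb E[q\,He_\alpha]$, and Parseval's identity gives $\mathbb Eq^2=\Phi_z(F)$.

Let $T=4\sqrt nL$. Then
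$$\Pr[|g|>T]\le e^{-T^2/4}\,\mathbb Ee^{|g|^2/4}=2^{n/2}e^{-4nL^2}\le\tau/4 .$$
Suppose that $q$ has no zero in the ball $|g|\le T$. It then has constant sign there, so by Cauchy–Schwarz
$$\mathbb E|q|\le|\mathbb Eq|+2\,\mathbb E\big[|q|\,\mathbf 1_{|g|>T}\big]\le|F(z)|+\sqrt{\tau\,\Phi_z(F)} .$$
Thus $(\mathbb E|q|)^2\le2A_z(F)$, and $B_z(F)\le4en\,A_z(F)$. This contradicts (1). □

### 3.2 Imaginary translates

Identify $V$ with $\mathbb R^{\dim V}$ using the given basis. For a positive semidefinite matrix $K$ and a quadratic form $A$, let $\langle K,A\rangle$ be the trace inner product. It is the expectation of $A(F)$ when $F$ has second moment matrix $K$.

**Lemma 8**
*For every nonzero $P\in V$ there is a nonzero $K\succeq0$ such that*
$$\langle K,A_z\rangle\le4\theta\,\langle K,B_z\rangle$$
*for every $z\in\mathbb R^n$ that is within distance $\delta$ of a real or complex zero of $P$.*

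PROOF: Let $\omega$ be the measure on $\mathbb R$ consisting of a unit mass at $0$ plus the density $\theta w(s)$. Let $\nu=\omega^{\otimes n}$. Expanding the product gives $\nu=\sum_{S\subseteq[n]}\nu_S$, where $\nu_S$ has density $\theta w$ in each coordinate of $S$ and the unit mass at $0$ in each other coordinate.

For $s\in\mathbb R^n$ write $P(x+i\sigma s)=U_s(x)+iW_s(x)$, with $U_s,W_s$ real polynomials. By Taylor's formula both lie in $V$. Define
$$K=\int\big(U_sU_s^{\mathsf T}+W_sW_s^{\mathsf T}\big)\,d\nu(s).$$
The mass at $s=0$ shows that $K\succeq PP^{\mathsf T}$, so $K\ne0$. For every complex linear functional $\ell$,
$$|\ell(U_s)|^2+|\ell(W_s)|^2=\tfrac12|\ell(P(\cdot+i\sigma s))|^2+\tfrac12|\ell(P(\cdot-i\sigma s))|^2 .$$
Since $\nu$ is symmetric, it follows that $\langle K,|\ell|^2\rangle=\int|\ell(P(\cdot+i\sigma s))|^2d\nu(s)$.

Fix $z$ as in the statement, and put
$$\phi(s)=P(z+i\sigma s),\qquad I_S=\int|\phi|^2d\nu_S,\qquad I=\sum_{S\ne\emptyset}I_S .$$
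Then $I_\emptyset=P(z)^2$, and
$$\langle K,A_z\rangle=I_\emptyset+I+\tau\sum_\alpha\frac{\|\partial^\alpha\phi\|_\nu^2}{\alpha!},\qquad
\langle K,B_z\rangle=\sum_j\int_{-1}^1\!\int|\phi(s+te_j)|^2\,d\nu(s)\,dt,$$
where $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. We prove three estimates.

*(a) $\langle K,B_z\rangle\ge I/\theta$.* The convolution of $\omega$ with $\mathbf 1_{[-1,1]}$ has density
$$\mathbf 1_{[-1,1]}(s)+\theta\int_{s-1}^{s+1}w .$$
We claim that this is at least $w(s)$. For $|s|\le1$ the first term suffices. For $|s|>1$ the second term equals $\theta w(s)\cdot 2\sinh(b)/b$, and $2\sinh(b)/b\ge e^{b/2}=1/\theta$.

Apply the claim in coordinate $j$. The $j$th term of $\langle K,B_z\rangle$ is then at least $\theta^{-1}\sum_{S\ni j}I_S$. Summing over $j$ proves (a).

*(b) $I_\emptyset\le I$.* Let $\alpha\neq 0$ have support $S$. Apply the pointwise bound of Lemma 4 in each variable of $S$ in turn, with the other variables set to zero. This gives
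$$\sigma^{2|\alpha|}\big(\partial^\alpha P(z)\big)^2=|\partial^\alpha\phi(0)|^2\le I_S\prod_{j\in S}\frac{L^{2\alpha_j+1}}{\theta}.\tag{3}$$
By assumption, $P(z+u)=0$ for some $u\in\mathbb C^n$ with $|u|\le\delta$. Expand $P(z+u)$ about $z$, group the terms by support, and use (3):
$$|P(z)|\le\sum_{S\ne\emptyset}\sqrt{I_S}\ \prod_{j\in S}\sqrt{L/\theta}\,\big(e^{L|u_j|/\sigma}-1\big).$$
Here $L|u_j|/\sigma\le1$, and $e^x-1\le2x$ on $[0,1]$. By Cauchy–Schwarz and the choice of $\sigma$,
$$I_\emptyset\le I\left(\prod_{j=1}^n\Big(1+\frac{4L^3|u_j|^2}{\theta\sigma^2}\Big)-1\right)\le I\,(e^{4/9}-1)\le I .$$

*(c) $\tau\sum_\alpha\|\partial^\alpha\phi\|_\nu^2/\alpha!\le I_\emptyset+I$.* For a univariate polynomial $f$ of degree at most $d$, Lemma 4 gives
$$\sum_k\frac{\|f^{(k)}\|_\omega^2}{k!}\le\sum_k\frac{L^{2k+1}+\theta L^{2k}}{k!}\,\|f\|_w^2\le\frac{2L}{\theta}\,e^{L^2}\|f\|_\omega^2\le8^{L^2}\|f\|_\omega^2 .$$
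The middle step uses $\theta\|f\|_w^2\le\|f\|_\omega^2$. The last step uses $2L\le e^L$, $1/\theta\le e^L$ and $L\ge2$. Applying this inequality in each of the $n$ variables bounds the sum in (c) by $8^{nL^2}\|\phi\|_\nu^2=\tau^{-1}(I_\emptyset+I)$.

Combining (c), (b) and (a), we obtain
$$\langle K,A_z\rangle\le2(I_\emptyset+I)\le4I\le4\theta\langle K,B_z\rangle .\qquad\square$$

### 3.3 The algorithm

1. Find a matrix $K\succeq0$ with $\tfrac12\le\mathrm{tr}\,K\le2$ and
$$\langle K,A_{z_k}\rangle\le8\theta\,\langle K,B_{z_k}\rangle\qquad k=1,\dots,m.\tag{4}$$
2. Draw a centered Gaussian $F\in V$ with covariance $K$.
3. If $F$ certifies all but $\epsilon m$ of the points, output its deblurred version $Q$. Otherwise return to Step 2, for a constant number of trials.

PROOF OF THEOREM 1: The program in Step 1 is feasible by Lemma 8. Fix $k$, and apply Lemma 5 to the forms $24nA_{z_k}$ and $B_{z_k}$, with $\vartheta=192n\theta$. We get
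$$\Pr\big[B_{z_k}(F)\le24nA_{z_k}(F)\big]\le3\sqrt{192n\theta}\le\epsilon/20 .\tag{5}$$
By Markov's inequality, with probability at least $0.95$ this event occurs for at most $\epsilon m$ indices. All other points are certified, and by Lemma 7 they lie within $O(R)$ of $Z(Q)$.

It remains to account for precision. The monomials occurring in $V$ form a set closed under division, so all Taylor expansions have polynomial size. The matrices of $A_{z_k}$ and $B_{z_k}$ are therefore rational, with polynomial bit length. In particular, their norms are at most $2^{\rm poly}$, and the positive definite matrix $A_{z_k}$ has least eigenvalue at least $2^{-\rm poly}$.

Normalize the matrix of Lemma 8 to have trace 1. It satisfies each constraint (4) with slack at least $\langle K,A_{z_k}\rangle\ge2^{-\rm poly}$. After adding a small multiple of the identity, we see that the feasible region contains a ball of radius $2^{-\rm poly}$. The ellipsoid method [9] thus finds a rational feasible point in polynomial time.

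In Step 2 we compute a rational approximation to $F$ with relative error $2^{-\rm poly}$, except with negligible probability. By the eigenvalue bounds, the gap between $24n$ in (5) and $12n$ in (1) absorbs this error. The test in Step 3 and the polynomial $Q$ are computed exactly. □

**Remark 1:** Closeness to $Z(P)$ was used only in estimate (b). That estimate also follows from $|P(z)|\le\delta|\nabla P(z)|$, by using (3) with $|\alpha|=1$. So Theorem 1 holds whenever some nonzero member of the model has Sampson error at most $\delta$ at every point, even if its real zero set is empty.

**Remark 2:** Take the model $\{ay-p(x):\deg p\le d\}$. The margin in (5) lets us perturb $F$ so that $a\ne0$, and deblurring does not change $a$. Theorem 1 then gives polynomial regression of degree $d$ with adversarial errors in *both* coordinates, where the error of the fit is measured by distance to the graph.

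## 4 Adversarial outliers

The outliers in a sample lie on some curve of small degree. Adding that curve to the true one gives an instance with no outliers. We do not need to find the extra curve, since its existence is enough to make the semidefinite program feasible.

PROOF OF THEOREM 2: Let $P$ define the true curve, and let $\eta=c\gamma^2\epsilon/\log(2/\epsilon)$. Let $V$ consist of all bivariate polynomials of degree at most $d+\lfloor\gamma d\rfloor$. Draw $M=\lceil Cd^2\epsilon^{-1}\log(2/\epsilon)\rceil$ samples, and run the algorithm of Section 3.3 on them with accuracy $\epsilon/4$.

With probability at least $0.95$, at most $20\eta M$ samples are farther than $\delta$ from $Z(P)$. If $c$ is small enough in terms of $C$, then
$$20\eta M\le\frac{\gamma^2d^2}{2}<\binom{\lfloor\gamma d\rfloor+2}{2}.$$
So some nonzero polynomial $E$ of degree at most $\lfloor\gamma d\rfloor$ vanishes at all these samples. Every sample is now within $\delta$ of $Z(PE)$, and $PE\in V$. Hence, with probability at least $0.99$, the algorithm finds an $F$ that certifies all but an $\epsilon/4$ fraction of the sample.

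To pass from the sample to $\mu$, consider the family of sets
$$\{z: F\text{ does not certify }z\},\qquad F\in V.$$
The parameters $\sigma$ and $\tau$ do not depend on the sample. For fixed $z$, condition (1) is a quadratic inequality in the $N=O(d^2)$ coefficients of $F$. By Warren's theorem [22], $k\ge N$ such inequalities have at most $(O(k/N))^N$ truth patterns. So the family has VC dimension $O(d^2)$.

By Fact 6 with $\beta=\epsilon$, with probability at least $0.99$ the uncertified set of our $F$ has measure less than $\epsilon$. Lemma 7 completes the proof. □

With $\gamma=0$, Theorem 2 solves the sampling version of Definition 1. It uses $O(d^2\epsilon^{-1}\log(2/\epsilon))$ samples, however small $\delta$ may be.

## 5 Finding a curve in clutter

We now turn to the setting of the Hough transform, in which most points are irrelevant. We first find an auxiliary curve of larger degree whose neighborhood contains most inliers. This neighborhood is thin, so it contains little clutter, and we apply Theorem 2 inside it.

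The auxiliary curve is obtained by interpolating randomly perturbed samples. The first step of the next proof adapts [2, Lemma 3.1].

**Lemma 9**
*Let $I$ be a set of points within $\delta$ of a curve $Z(P)$ of degree at most $d$, and suppose that $\mu(I)\ge\alpha$. Given $d,\delta,\alpha$ and samples from $\mu$, we can find in time $\mathrm{poly}(d,1/\alpha)$ a nonzero $Q$ of degree $O((d/\alpha)\log(2/\alpha))$ with the following property. With probability at least $1/2$, the points of $I$ within $4\delta$ of $Z(Q)$ have mass at least $c_1\mu(I)$, for a constant $c_1>0$.*

PROOF: Let $D=\lceil C(d/\alpha)\log(2/\alpha)\rceil$ and $M=\binom{D+2}2-1$. Divide $[-\delta,\delta]^2$ into $G\times G$ equal squares, where $G=400(D+1)$, and let $\Gamma$ be the set of their centers. Draw samples $z_1,\dots,z_M$ and independent uniform $v_1,\dots,v_M\in\Gamma$. Among the nonzero polynomials of degree at most $D$ that vanish at all the points $z_k+v_k$, let $Q$ be the monic one with the smallest leading monomial in a fixed order.

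Call $k$ *good* if each of the sets $\{Q\ge0\}$ and $\{Q\le0\}$ contains at least $1/100$ of $z_k+\Gamma$.

*Step 1. Given everything except $v_k$, the index $k$ is good with probability at least $0.95$.* The polynomials vanishing at the other $M-1$ points form a space of dimension at least 2. Let $Q_1,Q_2$ be the members of an echelon basis with the two smallest leading monomials. Their span contains a solution of the last constraint, so it contains $Q$.

Map $v\in\Gamma$ to $(Q_1,Q_2)(z_k+v)\in\mathbb R^2$. This defines a finite distribution on the plane, and $Q$ corresponds to a line through the origin and the image of $v_k$. The index $k$ is bad only if one of the two closed half-planes of this line has mass below $1/100$.

If the image of $v_k$ is the origin, then $k$ can be bad only if the origin has mass below $1/100$. So this case contributes at most $1/100$. Next consider the nonzero image points whose counterclockwise half-plane has mass below $1/100$. Those with argument in $[0,\pi)$ all lie in the half-plane of the first one among them, so their total mass is below $1/100$. The same holds for arguments in $[\pi,2\pi)$, and for clockwise half-planes. The five contributions add up to at most $0.05$.

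*Step 2. A single pair of shifts detects many sign changes.* For $z\in I$, fix $z^*\in Z(P)$ with $|z-z^*|\le\delta$. On every line, $\{Q\ge0\}$ and $\{Q\le0\}$ are each unions of at most $D+1$ intervals. Replacing the grid by the uniform measure, one coordinate at a time, therefore changes their proportions by at most $2(D+1)/G=1/200$.

So if $k$ is good and $z_k\in I$, each of the two sets occupies at least $1/200$ of $z_k+[-\delta,\delta]^2$. Each thus occupies at least $1/800$ of the larger square $z_k^*+[-2\delta,2\delta]^2$.

With probability at least $0.9$, at least $\mu(I)M/2$ samples lie in $I$. By Step 1 and Markov's inequality, with probability at least $0.8$ at most $\mu(I)M/4$ of the samples in $I$ have bad indices. Suppose both events occur. Averaging over $v,v'\in[-2\delta,2\delta]^2$, we find a pair for which the set
$$S=\{z\in I:\ Q(z^*+v)\ge0\ge Q(z^*+v')\}$$
has sample frequency at least $c_2\mu(I)$, where $c_2=1/(4\cdot800^2)$.

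*Step 3. The set $S$ has large measure.* It belongs to the family of sets
$$\{z\in I:H(z^*)\ge0\ge H'(z^*)\},\qquad\deg H,\ \deg H'\le D .$$
Only the values of $H$ and $H'$ on $Z(P)$ matter here. Modulo multiples of $P$, the polynomials of degree at most $D$ form a space of dimension at most
$$\binom{D+2}2-\binom{D-d+2}2=O(dD).$$
The family thus consists of intersections of two halfspaces in dimension $O(dD)$, and its VC dimension is $O(dD)$.

Since $M\ge D^2/2$, Fact 6 applies with $\beta=c_2\mu(I)/4$ when $C$ is large. With probability at least $0.99$, it shows that sample frequency $c_2\mu(I)$ forces measure greater than $\beta$. Finally, for $z\in S$ the polynomial $Q$ vanishes somewhere between $z^*+v$ and $z^*+v'$. This zero is within $\delta+2\sqrt2\,\delta<4\delta$ of $z$. □

PROOF OF THEOREM 3: Let $\alpha=\rho\epsilon/2$. Run Lemma 9 independently $O(\log(2/\alpha))$ times, and let $Q_0$ be the product of the outputs. It has degree
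$$D=O\big((d/\alpha)\log^2(2/\alpha)\big).$$
Let $U$ be the set of points within $4\delta$ of $Z(Q_0)$.

To analyze a run, let $I$ be the set of points within $\delta$ of the true curve that were not covered by earlier runs. As long as $\mu(I)\ge\alpha$, each run reduces $\mu(I)$ by a constant factor with probability at least $1/2$. So with probability at least $0.99$, the final uncovered mass is below $\alpha$. In that case $\mu_{\rm in}(U)\ge1-\epsilon/2$.

Next we bound the clutter in $U$. The hypothesis gives $D\delta\le1$ when $c'$ is small. Consider a grid of side $\delta$ covering $[-5,5]^2$. Each grid line meets $Z(Q_0)$ in at most $D$ points, except for at most $D$ lines contained in it. Also, $Z(Q_0)$ has $O(D^2)$ connected components [5]. Hence it meets $O(D/\delta+D^2)=O(D/\delta)$ cells, and
$$\mu_{\rm cl}(U)=O(\kappa D\delta)=O\big(c'\gamma^2(\rho\epsilon)^2\log^2(2/\alpha)\big).$$
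In particular, $\rho/2\le\mu(U)\le2\rho$.

Let $\mu'$ be $\mu$ conditioned on $U$. Membership in $U$ is an existential statement about two real variables, so it can be decided in polynomial time [5]. We can therefore sample from $\mu'$ by rejection, with $O(1/\rho)$ expected draws per sample.

The mass of $\mu'$ farther than $\delta$ from the true curve is at most $2\mu_{\rm cl}(U)/\rho$. The quantity $\alpha\log^3(2/\alpha)$ is bounded. So for small $c'$, this mass satisfies the hypothesis of Theorem 2 with accuracy $\epsilon/4$.

Theorem 2 now yields a curve of degree at most $(1+\gamma)d$. The points of $U$ that are not within $O(R)$ of it have $\mu$-mass at most $(\epsilon/4)(2\rho)$, and hence $\mu_{\rm in}$-mass at most $\epsilon/2$. Together with the inliers outside $U$, this is at most $\epsilon$.

For the last assertion, take $\gamma=1/(2d)$ and note that degrees are integers. □

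## 6 Conclusions

An implicit curve can be fitted in true Euclidean distance, at its own degree and in polynomial time, if we give up a small fraction of the points and a polylogarithmic factor in the distance. In diffuse clutter with small enough noise, the same holds when most of the points are outliers. In that setting the exponential search of the Hough transform is unnecessary.

Two questions remain. We do not know whether the dependence of the distance on $d$ can be removed. We also do not know whether degree $(1+\gamma)d$ can be achieved when most points are adversarial outliers. The error locator of Section 4 has too large a degree for that, and the filter of Section 5 relies on the clutter being diffuse.
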